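# Second-Order Uncertainty Quantification: How Far from Entropy Can One Go?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sale, Bengs, Caprio and Hüllermeier proposed nine criteria for uncertainty measures on second-order distributions, with the aim of improving on entropy-based measures. We determine how much room these criteria leave for total uncertainty. Assuming only invariance under relabeling and continuity at certainty, we find the least and the greatest admissible measure, and hence the exact range of values at every second-order distribution. The greatest is the entropy of the mean prediction. It is the only possible value on Dirichlet distributions with integer parameters, whereas on finite ensembles every value down to the conditional entropy occurs. If merging labels may not increase uncertainty, every admissible measure lies within a factor of three of the entropy of the mean, for any number of labels. An information bottleneck functional attains this factor. The constant remains optimal among distance-based measures that meet all nine criteria.

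## 1 INTRODUCTION

A classifier can be uncertain because the outcome is random, or because it does not know the distribution of the outcome. These two sources are called *aleatoric* and *epistemic*. Bayesian methods, ensembles and evidential networks represent both by a second-order distribution, that is, a distribution over class probability vectors. One then wants numbers TU, AU and EU for its total, aleatoric and epistemic uncertainty.

The usual choices are the entropy of the mean, the conditional entropy and the mutual information. Wimmer et al. (2023) criticized them, partly because total uncertainty then depends on the prediction only through its mean. In response, Sale et al. (2023) formulated criteria A0–A8 and defined measures as distances to reference sets of predictions. They asked which distances meet the criteria.

Any answer is limited by what the criteria themselves permit. For ordinary distributions, additivity and subadditivity essentially single out Shannon entropy (Aczél et al., 1974). For second-order distributions they do not, since the entropy of the mean and the conditional entropy both have these properties. Sale et al. also require total uncertainty to be maximal at the uniform distribution on the simplex. This requirement turns out to be very restrictive, although it does not give uniqueness.

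In this paper, we first determine the exact interval of possible values of TU at each prediction (Theorem 3.1). We then add monotonicity under merging of labels and prove

$$\tfrac13 H(\bar p)\;\le\; \mathrm{TU}(Q)\;\le\; H(\bar p),$$

where $\bar p$ is the mean of $Q$ (Theorem 4.1). We construct a measure that attains the constant $1/3$, and show that restricting to distance-based measures does not improve it. Finally, we trace the constant to the choice of the uniform distribution: a symmetric Dirichlet distribution with parameter $\alpha$ gives $1/(1+2\alpha)$ instead. Proofs are collected in Appendix A.

## 2 SECOND-ORDER PREDICTIONS

Let $\mathcal Y$ be a finite label space with $K$ elements, and let $\mathbb P(\mathcal Y)$ be its probability simplex. A second-order distribution $Q\in\mathbb P(\mathbb P(\mathcal Y))$ is the law of a random probability vector $p$, with mean $\bar p$. We write $u_K$ for the uniform vector. Logarithms are to base two.

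Three kinds of prediction will recur:

- the Dirac measure $\delta_p$, whose uncertainty is purely aleatoric;
- the *vertex mixture* $V_r=\sum_y r(y)\,\delta_{\delta_y}$, whose uncertainty is purely epistemic;
- the uniform distribution on the simplex, $D_K=\mathrm{Dir}(1,\dots,1)$.

For a map $f$ between label spaces, $f_*Q$ is the law of the image of $p\sim Q$ under $f$. The marginals of a prediction on $\mathcal Y_1\times\mathcal Y_2$ are its images under the two projections. The product $Q_1\otimes Q_2$ is the law of $p_1\otimes p_2$ for independent $p_i\sim Q_i$.

### 2.1 Existing Measures

We denote the entropy of the mean and the conditional entropy by

$$\overline H(Q)=H(\bar p),\qquad \underline H(Q)=\mathbb E_Q[H(p)].$$

Given a metric $d$ on second-order distributions, Sale et al. (2023) define

$$\mathrm{TU}(Q)=\min_y d(Q,\delta_{\delta_y}),\quad \mathrm{AU}(Q)=\min_r d(Q,V_r),\quad \mathrm{EU}(Q)=\min_p d(Q,\delta_p). \tag{1}$$

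They take $d$ to be the 1-Wasserstein distance $\mathcal W$ with total variation as ground metric. This gives $\mathrm{TU}(Q)=1-\max_y\bar p(y)$.

The later label-wise measures of Sale et al. (2024) are assessed against a list that keeps subadditivity and omits additivity. Christensen et al. (2026) study which values the entropy-based measures can take jointly. These works fix a measure and examine it, while we bound all measures at once.

### 2.2 Related Characterizations

The closest classical result is that of Aczél et al. (1974). They show that a symmetric, expansible, additive and subadditive function of first-order distributions is a nonnegative combination of Shannon and Hartley entropy. Li et al. (2026) obtain a variant through source coding.

Rubboli et al. (2026) characterize additive conditional entropies, which can be viewed as functions of a finitely supported $Q$. They require invariance under relabelings that depend on the side information. This forces the value zero on every $V_r$, so it excludes $\overline H$ and every TU of the form (1). We know of no earlier determination of the values allowed by A0–A8.

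## 3 THE RANGE OF TOTAL UNCERTAINTY

### 3.1 Axiomatic Setting

The criteria of Sale et al. (2023) concern real-valued measures defined for every finite label space.

- **A0.** $\mathrm{TU},\mathrm{AU},\mathrm{EU}\ge0$.
- **A1.** $0=\mathrm{AU}(\delta_{\delta_y})\le \mathrm{AU}(\delta_p)\le \mathrm{AU}(\delta_{u_K})$.
- **A2.** $\mathrm{EU}(\delta_p)=0$, and $\mathrm{AU}(Q)=0$ implies $\mathrm{EU}(Q)\le \mathrm{EU}(V_{u_K})$.
- **A3.** $\max(\mathrm{AU},\mathrm{EU})\le \mathrm{TU}$.
- **A4.** $\mathrm{TU}(Q)\le \mathrm{TU}(D_K)$ for every $Q$ on $K$ labels.
- **A5.** A mean-preserving spread does not decrease EU. In the strict version, a nontrivial one increases it.
- **A6.** Translating $Q$ within the simplex leaves EU unchanged.
- **A7.** $\mathrm{TU}(Q)\le \mathrm{TU}(Q_1)+\mathrm{TU}(Q_2)$ if $Q$ has marginals $Q_1,Q_2$.
- **A8.** $\mathrm{TU}(Q_1\otimes Q_2)=\mathrm{TU}(Q_1)+\mathrm{TU}(Q_2)$.

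Sale et al. phrase A7 and A8 in terms of two partitions of the label space, and motivate them by the corresponding properties of Shannon entropy. We accordingly read them on $\mathcal Y_1\times\mathcal Y_2$.

Contrary to their Theorem 4.1, the Wasserstein measure does not satisfy A8. It assigns $1/2$ to $\delta_{u_2}$ and $3/4$ to $\delta_{u_2}\otimes\delta_{u_2}$. Treating $\mathcal Y_1,\mathcal Y_2$ as disjoint blocks, as their proof of A7 does, does not repair this. With $b_i=\max_{y\in\mathcal Y_i}\bar p(y)$, A8 would then say $1-\max(b_1,b_2)=2-b_1-b_2$, which is impossible because $b_1+b_2\le1$.

We use two regularity conditions. Both hold for $\overline H$, for $\underline H$ and for the Wasserstein measure.

- **I (invariance).** $\mathrm{TU}(f_*Q)=\mathrm{TU}(Q)$ for injective $f$. Thus renaming labels or adding impossible ones has no effect.
- **C (continuity at certainty).** On $\{0,1\}$, the quantity $\omega(\varepsilon)=\sup\{\mathrm{TU}(Q):\bar p(1)\le\varepsilon\}$ tends to $0$ as $\varepsilon\to0$.

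**Definition 3.1.** A measure TU is *basic* if it satisfies A0, A7, A8, I and C, and $\mathrm{TU}(\delta_{u_2})=1$. It is *admissible* if it also satisfies A4.

The normalization only fixes the unit. Indeed, the proof of Lemma 3.1(i) shows that $\mathrm{TU}(\delta_{u_2})=0$ forces TU to vanish on binary label spaces, and hence everywhere.

It is convenient to use random variables. Given a latent variable $\Theta$ and a finite-valued label $Y$, let $T(Y)$ be the value of TU at the law of $\Pr(Y\in\cdot\mid\Theta)$. If this law is $Q$, we say that $(\Theta,Y)$ *represents* $Q$. Then $\overline H(Q)=H(Y)$ and $\underline H(Q)=H(Y\mid\Theta)$.

**Lemma 3.1.** *Let TU be basic, and put $\lambda=\mathrm{TU}(V_{u_2})$.*

*(i) A binary label has $T(Y)\le1$. If it is a function of $\Theta$, then $T(Y)\le\lambda$.*

*(ii) For all labels, $T(Y,Z)\le T(Y)+H(Z\mid Y)$. If $Z$ is a function of $\Theta$, then $T(Y,Z)\le T(Y)+\lambda H(Z\mid Y)$.*

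*(iii) $\mathrm{TU}\le\overline H$, and $\mathrm{TU}(\delta_{u_N})=\log N$ for every $N$.*

### 3.2 The Least and the Greatest Measure

By Lemma 3.1(iii), A4 forces $\mathrm{TU}(D_N)=\log N$. The next definition captures every lower bound on TU that follows.

**Definition 3.2.** A *Dirichlet representation* of $Q$ is a pair $(\xi,M)$ with $\xi M\sim Q$, where

- $\xi=\xi_1\otimes\dots\otimes\xi_k$ for independent $\xi_j\sim D_{N_j}$, viewed as a row vector on $\mathcal X=\prod_j\{1,\dots,N_j\}$;
- $M$ is a random row-stochastic $\mathcal X\times\mathcal Y$ matrix, independent of $\xi$.

With $u$ the uniform vector on $\mathcal X$, set

$$L(Q)=\sup_{(\xi,M)}\mathbb E[H(uM)],$$

where the supremum runs over all Dirichlet representations of $Q$.

Taking $|\mathcal X|=1$ and $M\sim Q$ shows that representations exist and that $L\ge\underline H$. Concavity of entropy gives $L\le\overline H$.

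**Theorem 3.1.** *The measures $L$ and $\overline H$ are admissible, and every admissible TU satisfies*

$$L\le \mathrm{TU}\le\overline H.$$

*For each $Q$, the values taken by admissible measures form exactly the interval $[L(Q),\overline H(Q)]$.*

The interval behaves very differently on Dirichlet posteriors and on ensembles.

**Proposition 3.1.**

*(i) $L(Q)=\overline H(Q)$ if $Q$ is a Dirac measure or a Dirichlet distribution with positive integer parameters.*

*(ii) For $K=2$, $L(Q)=\overline H(Q)=1$ if $p(1)$ has a density that is symmetric and unimodal about $1/2$. Moreover, $L(\mathrm{Beta}(\beta,\beta))=1$ if and only if $\beta\ge1$.*

*(iii) $L(Q)=\underline H(Q)$ if $Q$ has finite support.*

Consider a Bayesian learner who starts from the uniform prior and observes labels. By (i), this learner must report exactly the entropy of the mean after every data set, and no choice of distance in (1) can change that.

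Wimmer et al. (2023) asked that total uncertainty grow under mean-preserving spreads, and observed that $\overline H$ does so only weakly. No admissible measure does better.

**Corollary 3.1.** *The only admissible measure that never decreases under mean-preserving spreads is $\overline H$.*

## 4 A SHARP FACTOR OF THREE

### 4.1 General Case

The measure $L$ vanishes on vertex mixtures, so it ignores purely epistemic uncertainty. The following strengthening of I turns out to prevent this.

- **M (merging).** $\mathrm{TU}(f_*Q)\le \mathrm{TU}(Q)$ for every map $f$.

Condition M says that a coarser question is never more uncertain than a finer one. It holds for $\overline H$, for $\underline H$ and for the Wasserstein measure. It also implies continuity.

**Lemma 4.1.** *Let TU be basic and satisfy M. If $w=\mathcal W(Q,Q')$ and $h$ is the binary entropy, then*

$$|\mathrm{TU}(Q)-\mathrm{TU}(Q')|\le h(w)+w\log K.$$

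For $\lambda\in[0,1]$ and $(\Theta,Y)$ representing $Q$, define

$$B_\lambda(Q)=\inf_U\big\{H(Y\mid U)+\lambda I(U;\Theta)\big\}. \tag{2}$$

Here $U$ runs over finite-valued variables for which $U-\Theta-Y$ is a Markov chain. Thus $B_\lambda$ is the best log-loss of a learner who may first buy information about $\Theta$ at a price of $\lambda$ per bit.

Up to the term $H(Y)$, (2) is the information bottleneck Lagrangian (Witsenhausen and Wyner, 1975; Tishby et al., 1999), whose additivity is classical. Criterion A4 holds exactly when no purchase pays off at $D_K$. This is a strong data processing inequality in the sense of Ahlswede and Gács (1976).

**Lemma 4.2.** *Let $\Theta$ be a random probability vector, let $Y$ be drawn from $\Theta$, and let $U$ be as in (2).*

*(i) If $\Theta\sim D_K$, then $I(U;Y)\le\frac13 I(U;\Theta)$, for every $K$.*

*(ii) If $K=2$, $\Theta(1)\sim\mathrm{Beta}(\beta,\beta)$ and $\lambda<1/(1+2\beta)$, then some $U$ has $I(U;Y)>\lambda I(U;\Theta)$.*

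**Proposition 4.1.** *For $\lambda\in[0,1]$, the measure $B_\lambda$ is well defined and basic, satisfies M, and has $B_\lambda(V_r)=\lambda H(r)$. It is admissible if and only if $\lambda\ge1/3$.*

These measures are extremal among all admissible measures satisfying M.

**Theorem 4.1.** *Let TU be admissible and satisfy M, and put $\lambda=\mathrm{TU}(V_{u_2})$. Then $1/3\le\lambda\le1$ and*

$$\lambda\overline H+(1-\lambda)L\;\le\;\mathrm{TU}\;\le\;B_\lambda. \tag{3}$$

*In particular,*

$$\tfrac13\overline H\;\le\;\underline H+\tfrac13(\overline H-\underline H)\;\le\;\mathrm{TU}\;\le\;\overline H. \tag{4}$$

*Every $\lambda\in[1/3,1]$ occurs, and $B_{1/3}$ attains both lower bounds in (4) at every vertex mixture.*

The difference $\overline H-\underline H$ is the mutual information. So total uncertainty must contain all of the conditional entropy, and between one third and all of the mutual information. Neither M nor C can be omitted.

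**Proposition 4.2.** *The measure $R=(3B_{1/3}-\overline H)/2$ is admissible and weakly continuous. The measure $\mathbb E_Q[\log|\operatorname{supp}p|]$ satisfies M and every condition for admissibility except C. Both vanish on all vertex mixtures.*

So far, we have used neither the criteria for AU and EU nor the form (1). Imposing them does not narrow our bounds.

**Proposition 4.3.** *Let TU be an admissible measure satisfying M, or let $\mathrm{TU}=\lambda\overline H+(1-\lambda)L$ with $0<\lambda\le1$. Then there are AU and EU with $\mathrm{TU}=\mathrm{AU}+\mathrm{EU}$ such that A0–A8 hold, with strict A5. On each label space, the three measures have the form (1) for a single metric $d$.*

This metric serves only to establish sharpness, and we do not claim that it induces the weak topology. The endpoint $L$ satisfies A0–A8 with weak A5, on taking $\mathrm{AU}=L$ and $\mathrm{EU}=0$.

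### 4.2 Other Dirichlet Distributions

One may prefer to represent ignorance by another symmetric Dirichlet distribution. The effect of this choice can be computed exactly.

**Theorem 4.2.** *Fix $\alpha>0$, and replace $D_K$ by $\mathrm{Dir}(\alpha,\dots,\alpha)$ in A4 and Definition 3.2. Then Theorem 3.1, Proposition 4.1 and Theorem 4.1 hold with $1/(1+2\alpha)$ in place of $1/3$.*

For the Jeffreys prior, $\alpha=1/2$, the optimal factor is two. As $\alpha\to0$, it tends to one.

## 5 CONCLUSION

Under invariance and continuity at certainty, the criteria of Sale et al. (2023) allow total uncertainty to range exactly between $L$ and the entropy of the mean. They leave no freedom on posteriors of the uniform prior. With monotonicity under merging, the largest possible departure from entropy is a factor of three, and every departure is downward. A measure with these regularity properties that grows strictly with the spread of $Q$ must therefore give up one of the criteria.

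Two questions remain. Under M, our lower bound is attained on vertex mixtures and wherever $L=\overline H$, but we do not know the smallest value at every $Q$. We also do not know $L$ for general Dirichlet distributions with non-integer parameters.

## A Proofs

We work with a general $\alpha>0$, and write $D_K=\mathrm{Dir}(\alpha,\dots,\alpha)$ and $m=1+2\alpha$. The statements before Section 4.2 are the case $\alpha=1$, $m=3$. The proofs of Propositions 3.1 and 4.2 concern only this case.

In the notation of Section 3.1, conditions I, A7 and A8 say the following.

- $T$ is unchanged by injective recoding of the label.
- $T(Y,Z)\le T(Y)+T(Z)$.
- $T(Y_1,Y_2)=T(Y_1)+T(Y_2)$ if $\Theta=(\Theta_1,\Theta_2)$ and the pairs $(\Theta_i,Y_i)$ are independent.

In particular, a constant label has $T=0$.

We use two coding theorems for i.i.d. copies of finite-valued variables. Encoders and decoders are deterministic.

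**(SW)** (Slepian and Wolf, 1973.) If $\rho>H(Z\mid Y)$, there are encodings $e(Z^n)$ of $\lceil n\rho\rceil$ bits such that $Z^n$ can be recovered from $(Y^n,e(Z^n))$ with error probability tending to zero.

**(WAK)** (Wyner, 1975; Ahlswede and Körner, 1975.) Let $U-\Theta-Y$ be a Markov chain, $\rho_1>I(U;\Theta)$ and $\rho_2>H(Y\mid U)$. There are encodings $e_1(\Theta^n)$ and $e_2(Y^n)$, of $\lceil n\rho_1\rceil$ and $\lceil n\rho_2\rceil$ bits, from which $Y^n$ can be recovered with error probability tending to zero.

### Proof of Lemma 3.1

(i) We use a one-time pad. Let $Y$ take values in $\mathbb Z_N$, and let $A$ be uniform on $\mathbb Z_N$ and independent of $(\Theta,Y)$. Both $A$ and $Y+A$ represent $\delta_{u_N}$. Hence

$$T(Y)+T(A)=T(Y,A)=T(Y+A,A)\le2T(A),$$

which gives

$$T(Y)\le \mathrm{TU}(\delta_{u_N}). \tag{5}$$

If $Y$ is a function of $\Theta$, repeat the argument with latent variable $(\Theta,A)$. Now $A$ and $Y+A$ both represent $V_{u_N}$, so $T(Y)\le \mathrm{TU}(V_{u_N})$. Taking $N=2$ proves (i).

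(ii) Embed the alphabet of $Z$ in $\{0,1\}^b$, and take $n$ independent copies of $(\Theta,Y,Z)$. Fix $\rho>H(Z\mid Y)$. Let $e$ and $g$ be the encoder and decoder from (SW), with error probability $\varepsilon_n$. The map

$$(y^n,z^n)\longmapsto\big(y^n,\ e(z^n),\ z^n\oplus g(y^n,e(z^n))\big)$$

is injective. Each of the $nb$ bits in its last component equals one with probability at most $\varepsilon_n$. By I, A7, A8 and (i),

$$nT(Y,Z)\le nT(Y)+\lceil n\rho\rceil+nb\,\omega(\varepsilon_n).$$

Divide by $n$, let $n\to\infty$ using C, and let $\rho$ decrease to $H(Z\mid Y)$. If $Z$ is a function of $\Theta$, every bit of $e(Z^n)$ is a function of $\Theta^n$. The middle term then improves to $\lambda\lceil n\rho\rceil$.

(iii) Taking $Y$ constant in (ii) gives $\mathrm{TU}\le\overline H$. Next, embed $\lfloor n\log N\rfloor$ independent fair bits, independent of $\Theta$, in $\mathbb Z_{N^n}$. By (5) and A8,

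$$\lfloor n\log N\rfloor\le \mathrm{TU}(\delta_{u_{N^n}})=n\,\mathrm{TU}(\delta_{u_N}).$$

Letting $n\to\infty$ finishes the proof. ∎

### Proof of Theorem 3.1

*Admissibility.* For $\overline H$, all conditions are standard properties of entropy. For $L$, the bounds $\underline H\le L\le\overline H$ give A0, C and the normalization. Taking $\xi\sim D_K$ and $M$ the identity gives $L(D_K)=\log K$, and hence A4.

Renaming labels does not affect $L$. Since $\xi$ has positive entries almost surely, an impossible label corresponds to an almost surely zero column of $M$ in every representation. This proves I.

Let $(\xi,M)$ be a representation on $\mathcal Y_1\times\mathcal Y_2$. Marginalizing the rows of $M$ gives representations $(\xi,M_i)$ of the two marginals, and $H(uM)\le H(uM_1)+H(uM_2)$. This proves A7.

Independent representations $(\xi,M)$ of $Q_1$ and $(\xi',M')$ of $Q_2$ give the representation $(\xi\otimes\xi',M\otimes M')$ of $Q_1\otimes Q_2$. Hence $L(Q_1\otimes Q_2)\ge L(Q_1)+L(Q_2)$. Together with A7, this proves A8.

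*The deficit.* Let TU be admissible. The upper bound is Lemma 3.1(iii). For the lower bound, define

$$J(Y)=H(Y)-T(Y).$$

Then $0\le J(Y)\le H(Y)$, and $J$ is additive over independent pairs $(\Theta_i,Y_i)$. Lemma 3.1(ii) gives $T(Y)=T(f(Y),Y)\le T(f(Y))+H(Y\mid f(Y))$, that is,

$$J(f(Y))\le J(Y). \tag{6}$$

By Lemma 3.1(iii) and A4, $J$ vanishes on labels representing $\delta_{u_N}$ or $D_N$. It therefore vanishes on their products as well.

*The lower bound.* Fix a Dirichlet representation $(\xi,M)$ of $Q$. We build $n$ labels that share one copy of $M$.

Let $(\xi^{(i)},X_i)$, $i\le n$, be independent pairs, with $\xi^{(i)}$ distributed as $\xi$ and $X_i$ drawn from $\xi^{(i)}$. Independently of these, draw $M$ and then conditionally i.i.d. random maps $G_1,\dots,G_n:\mathcal X\to\mathcal Y$ with $\Pr(G_i(x)=y\mid M)=M(x,y)$. Set

$$\Theta=(M,\xi^{(1)},\dots,\xi^{(n)}),\qquad Y_i=G_i(X_i).$$

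Each $(\Theta,Y_i)$ represents $Q$. By (6) and additivity,

$$J(Y^n)\le J(X^n,G^n)=J(X^n)+J(G^n)=J(G^n).$$

To bound $J(G^n)$, we use the symmetry behind the randomness extractor of Elias (1972). Let $S$ be the list $G^n$ sorted in a fixed order, and let $\sigma$ be a uniform permutation of $\{1,\dots,n\}$, independent of everything else. Given $M$, the list $G^n$ is exchangeable, so it has the same conditional law as $S$ rearranged by $\sigma$. Since $J(\sigma)=0$, and $S$ is determined by the number of occurrences of each map,

$$J(G^n)\le J(S,\sigma)=J(S)\le H(S)\le K^{|\mathcal X|}\log(n+1).$$

Given $M$, the $Y_i$ are i.i.d. with law $uM$. Thus $H(Y^n)\ge n\,\mathbb E[H(uM)]$, and A7 yields

$$n\,\mathrm{TU}(Q)\ge T(Y^n)\ge n\,\mathbb E[H(uM)]-K^{|\mathcal X|}\log(n+1).$$

Divide by $n$, let $n\to\infty$, and take the supremum over representations. This gives $\mathrm{TU}\ge L$.

Finally, convex combinations of $L$ and $\overline H$ are admissible, so they realize the whole interval. ∎

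### Proof of Proposition 3.1

(i) On Dirac measures, $\underline H=\overline H$. For $Q=\mathrm{Dir}(n_1,\dots,n_K)$, take $\xi\sim D_N$ with $N=\sum_y n_y$. Let $M$ be the deterministic matrix that merges blocks of sizes $n_1,\dots,n_K$. Then $\xi M\sim Q$ and $uM=\bar p$.

(ii) A symmetric unimodal density is a mixture of uniform densities on centered intervals. So $p(1)$ has the law of $\frac12+A(\xi(1)-\frac12)$, where $\xi\sim D_2$ and $A\in[0,1]$ is independent of $\xi$. Let $M$ have diagonal entries $(1+A)/2$ and off-diagonal entries $(1-A)/2$. Then $\xi M\sim Q$ and $uM=u_2$, so $L(Q)=1$.

This covers $\mathrm{Beta}(\beta,\beta)$ for $\beta\ge1$. For $\beta<1$, Theorem 3.1, Proposition 4.1 and Lemma 4.2(ii) give $L(Q)\le B_{1/3}(Q)<1$. None of these three results depends on the present proposition.

(iii) Let $(\xi,M)$ be a representation of a finitely supported $Q$. For almost every $M$, the vector $\xi M$ lies in $\operatorname{supp}Q$ for almost every $(\xi_1,\dots,\xi_k)$. By continuity and full support, this holds for every $(\xi_1,\dots,\xi_k)$. A product of simplices is connected, so $\xi M$ is constant in $\xi$ and equals $uM$. Hence $uM\sim Q$ and $\mathbb E[H(uM)]=\underline H(Q)$. ∎

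### Proof of Corollary 3.1

Every $Q$ is a mean-preserving spread of $\delta_{\bar p}$. Hence $\mathrm{TU}(Q)\ge \mathrm{TU}(\delta_{\bar p})=H(\bar p)$, and Theorem 3.1 gives the reverse inequality. The measure $\overline H$ itself is unchanged by such spreads. ∎

### Proof of Lemma 4.1

Let $\Theta=(p,p')$ be an optimal coupling of $Q$ and $Q'$. Given $\Theta$, let $(Y,Y')$ be a maximal coupling of $p$ and $p'$. Then $\Pr(Y\ne Y')=w$. By M, Lemma 3.1(ii) and Fano's inequality,

$$T(Y)\le T(Y',Y)\le T(Y')+H(Y\mid Y')\le T(Y')+h(w)+w\log K.$$

Exchanging $Y$ and $Y'$ completes the proof. ∎

### Proof of Lemma 4.2

(i) We first show that, for $p\sim D_K$ and $x\in(0,\infty)^K$,

$$F(x):=\mathbb E\Big[\prod_y x_y^{\,m\,p(y)}\Big]\le\Big(\frac1K\sum_y x_y\Big)^m. \tag{7}$$

For $K=2$ and $\alpha=1$, this is Lin's (1974) inequality between the logarithmic mean and the power mean of order $1/3$.

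*Two labels.* The variable $S=2p(1)-1$ has density proportional to $(1-z^2)^{\alpha-1}$ on $(-1,1)$. Put $\phi(s)=\mathbb E[e^{sS}]$. By homogeneity and symmetry, (7) is equivalent to

$$\phi(s)\le\cosh^m(s/m)\qquad(s\ge0). \tag{8}$$

Integration by parts gives

$$s\int_{-1}^1(1-z^2)^\alpha e^{sz}\,dz=2\alpha\int_{-1}^1z(1-z^2)^{\alpha-1}e^{sz}\,dz,$$

that is, $s(\phi-\phi'')=2\alpha\phi'$. So for $s>0$ the function $v=\phi'/\phi$ satisfies

$$v'=1-v^2-2\alpha v/s.$$

Let $\tau(s)=\tanh(s/m)$. From $t\le\sinh t\cosh t$ we get $(1-\tau^2)/m\le\tau/s$, and hence

$$\tau'=\frac{1-\tau^2}{m}=1-\tau^2-2\alpha\,\frac{1-\tau^2}{m}\ge1-\tau^2-2\alpha\tau/s.$$

It follows that $(v-\tau)'\le-(v+\tau+2\alpha/s)(v-\tau)$. Thus $v-\tau$ vanishes at zero and has negative derivative wherever it is positive. Therefore $v\le\tau$, and integration gives (8).

*More labels.* Fix $i\ne j$ and condition on the other coordinates of $p$. Then $(p(i),p(j))=s(\theta,1-\theta)$, where $s\le1$ is fixed and $\theta\sim\mathrm{Beta}(\alpha,\alpha)$. By Jensen's inequality and the case of two labels,

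$$\mathbb E_\theta\Big[\big(x_i^{m\theta}x_j^{m(1-\theta)}\big)^s\Big]\le\Big(\frac{x_i+x_j}{2}\Big)^{ms}.$$

So replacing both $x_i$ and $x_j$ by their average does not decrease $F$. Averaging a largest and a smallest coordinate multiplies the sum of squared deviations from the mean by at most $1-1/(2K)$. Repeating this step converges to the constant vector with the same mean. Continuity of $F$ now gives (7).

*The information inequality.* Let $\nu$ be the conditional law of $\Theta$ given a value of $U$ of positive probability, and let $r$ be its mean. Since $\nu\ll D_K$, the vector $r$ has positive entries. The Gibbs variational inequality and (7), applied with $x=Kr$, give

$$m\,D_{\rm KL}(r\,\|\,u_K)=\mathbb E_\nu\Big[\log\prod_yx_y^{\,m\,p(y)}\Big]\le D_{\rm KL}(\nu\,\|\,D_K)+\log F(x)\le D_{\rm KL}(\nu\,\|\,D_K).$$

Averaging over $U$ yields $m\,I(U;Y)\le I(U;\Theta)$.

(ii) Code $Y$ by $\pm1$, so that $S=\mathbb E[Y\mid\Theta]$ has mean zero and variance $\gamma=1/(1+2\beta)$. Let $U\in\{\pm1\}$ satisfy $\mathbb E[U\mid\Theta]=\varepsilon S$. Then $U$ and $Y$ are uniform, and $\mathbb E[UY]=\varepsilon\gamma$. Put

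$$\psi(z)=1-h\Big(\frac{1+z}2\Big)=\frac{z^2}{2\ln2}+O(z^4).$$

As $\varepsilon\to0$,

$$\frac{I(U;Y)}{I(U;\Theta)}=\frac{\psi(\varepsilon\gamma)}{\mathbb E[\psi(\varepsilon S)]}\longrightarrow\gamma>\lambda.\qquad∎$$

### Proof of Proposition 4.1

Let $p=\Pr(Y\in\cdot\mid\Theta)$. Replacing the kernel $\Pr(U\in\cdot\mid\Theta)$ by $\Pr(U\in\cdot\mid p)$ preserves the law of $(U,Y)$. It replaces $I(U;\Theta)$ by $I(U;p)$, which is no larger. So the infimum in (2) can be restricted to kernels from $p$, and it depends only on $Q$.

A constant $U$ gives $B_\lambda\le\overline H$. Data processing gives

$$H(Y\mid U)+\lambda I(U;\Theta)\ge H(Y\mid U)+\lambda I(U;Y)\ge\lambda H(Y)+(1-\lambda)H(Y\mid\Theta).$$

These bounds imply A0, C and the normalization. On $V_r$, the choice $U=Y$ is allowed and attains the lower bound $\lambda H(r)$.

Condition M follows from $H(f(Y)\mid U)\le H(Y\mid U)$. It implies I, because an injection has a left inverse.

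For A7, take candidates $U_1,U_2$ for $Y_1,Y_2$. Draw them so that $U_1$, $U_2$ and $(Y_1,Y_2)$ are conditionally independent given $\Theta$. Then

$$H(Y_1,Y_2\mid U_1,U_2)\le\sum_iH(Y_i\mid U_i),\qquad I(U_1,U_2;\Theta)\le\sum_iI(U_i;\Theta).$$

For A8, it remains to prove superadditivity. Let the pairs $(\Theta_i,Y_i)$ be independent, and let $U$ be a candidate for $(Y_1,Y_2)$. Put $U_1=U$ and $U_2=(U,Y_1)$. Both $U_i-\Theta_i-Y_i$ are Markov chains, and

$$H(Y_1,Y_2\mid U)=H(Y_1\mid U_1)+H(Y_2\mid U_2),$$

$$I(U;\Theta_1,\Theta_2)=I(U;\Theta_1)+I(U,\Theta_1;\Theta_2)\ge I(U_1;\Theta_1)+I(U_2;\Theta_2).$$

The last step is data processing, since $Y_1$ is generated from $\Theta_1$ alone.

Finally, $B_\lambda\le\log K=B_\lambda(\delta_{u_K})$. So A4 holds if and only if $B_\lambda(D_K)=\log K$ for every $K$. This means that $I(U;Y)\le\lambda I(U;\Theta)$ for all $U$ when $\Theta\sim D_K$. By Lemma 4.2, that happens exactly when $\lambda\ge1/m$. ∎

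### Proof of Theorem 4.1

*The upper bound in (3).* First let $Q$ have finite support, and take $\Theta\sim Q$. Fix a candidate $U$ and rates $\rho_1,\rho_2$ as in (WAK). By M, Lemma 3.1 and Fano's inequality,

$$
\begin{aligned}
n\,\mathrm{TU}(Q)=T(Y^n)&\le T(e_1,e_2,Y^n)\\
&\le T(e_1)+T(e_2)+H(Y^n\mid e_1,e_2)\\
&\le\lambda\lceil n\rho_1\rceil+\lceil n\rho_2\rceil+o(n).
\end{aligned}
$$

Here we used that the bits of $e_1$ are functions of $\Theta^n$. Let $n\to\infty$, and take the infimum over the rates and over $U$. This gives $\mathrm{TU}(Q)\le B_\lambda(Q)$.

We have $\lambda\in[0,1]$ by Lemma 3.1(i). Both sides are therefore weakly continuous, by Lemma 4.1 and Proposition 4.1, and the inequality extends to every $Q$.

*The range of $\lambda$.* By A4, $1\le \mathrm{TU}(D_2)\le B_\lambda(D_2)$. Lemma 4.2(ii) then forces $\lambda\ge1/m$.

*The lower bound in (3).* Let $(\xi,M)$ be a Dirichlet representation of $Q$. Suppose first that $M=M_W$ is a function of a variable $W$ that is uniform on $\{0,1\}^k$ and independent of $\xi$.

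Take $\Theta=(W,\xi)$ and draw $X$ from $\xi$. Independently of $(\Theta,X)$, draw a family $G=(G_w)_w$ of random maps with $\Pr(G_w(x)=y)=M_w(x,y)$. Then $Y=G_W(X)$ represents $Q$.

Recall the deficit $J=H-T$. We have $J(X)=0$. Also $J(G)=0$ by Theorem 3.1, since $G$ represents a Dirac measure. By A8, $T(W)=\lambda k$. So (6) gives

$$J(Y,W)\le J(W,X,G)=(1-\lambda)H(W).$$

Since $W$ is a function of $\Theta$, Lemma 3.1(ii) gives $T(Y)\ge T(Y,W)-\lambda H(W\mid Y)$. Therefore

$$J(Y)\le J(Y,W)-(1-\lambda)H(W\mid Y)\le(1-\lambda)I(W;Y).$$

As $H(Y\mid W)=\mathbb E[H(uM)]$, this says

$$\mathrm{TU}(Q)\ge\lambda\overline H(Q)+(1-\lambda)\,\mathbb E[H(uM)]. \tag{9}$$

An arbitrary $M$ is a limit in distribution of matrices $M^{(j)}$ that take finitely many values with dyadic probabilities. Take these independent of $\xi$. Then $\xi M^{(j)}$ converges in distribution to $\xi M$, and (9) passes to the limit by Lemma 4.1 and continuity of entropy. Taking the supremum over representations proves (3).

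Inequality (4) follows from $\lambda\ge1/m$ and $0\le\underline H\le L\le\overline H$. The attainment claims follow from Proposition 4.1. ∎

### Proof of Proposition 4.2

For a Markov chain $U-\Theta-Y$, we have $I(U;\Theta)=I(U;Y)+I(U;\Theta\mid Y)$. Substituting in (2) gives

$$R(Q)=\inf_U\big\{H(Y\mid U)+\tfrac12I(U;\Theta\mid Y)\big\}.$$

Hence $\underline H\le R\le\overline H$, which gives A0, C and the normalization. Conditions I and A8, continuity, and the values $R(D_K)=\log K$ and $R(V_r)=0$ follow from those of $B_{1/3}$ and $\overline H$.

For A7, choose $U_1,U_2$ as in the proof of A7 for $B_\lambda$, and note that

$$I(U_1,U_2;\Theta\mid Y_1,Y_2)=H(U_1,U_2\mid Y_1,Y_2)-\sum_iH(U_i\mid\Theta)\le\sum_iI(U_i;\Theta\mid Y_i).$$

For the second measure, the support size of a joint vector is at most the product of the marginal support sizes, with equality for products. It does not increase under maps. It equals $K$ almost surely under $D_K$, and one under $V_r$. ∎

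### Proof of Proposition 4.3

In both cases there is $\lambda\in(0,1]$ such that

$$\lambda\overline H\le \mathrm{TU}\le\overline H,\qquad \mathrm{TU}(V_r)=\lambda H(r),\qquad \mathrm{TU}(\delta_p)=H(p).$$

This follows from Theorems 3.1 and 4.1 and Proposition 3.1.

*The decomposition.* Let $\eta(s)=-s\log s$. For a random variable $X\in[0,1]$, let

$$\mathcal E(X)=\int_{\mathbb R}\eta(\Pr(X>t))\,dt$$

be its cumulative residual entropy (Rao et al., 2004). Define

$$\mathrm{EU}(Q)=\lambda\sum_y\mathcal E(p(y)),\qquad \mathrm{AU}=\mathrm{TU}-\mathrm{EU}.$$

The same sum over labels occurs in a lower bound of Li and El Gamal (2018). It is translation invariant, which gives A6. Moreover, $\mathrm{EU}(\delta_p)=0$ and $\mathrm{EU}(V_r)=\lambda H(r)$.

For A5, use $-s\ln s=\int_0^1(\min(s,v)-sv)\,dv/v$ to write

$$\mathcal E(X)=\frac1{\ln2}\int_0^1\big(\Lambda_X(v)-v\,\mathbb E X\big)\frac{dv}v,$$

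where

$$\Lambda_X(v)=\int_0^1\min\{\Pr(X>t),v\}\,dt=\min_{0\le t\le1}\{vt+\mathbb E(X-t)_+\}.$$

By Jensen's inequality, a mean-preserving spread does not decrease $\Lambda_X$. The function $\Lambda_X$ is the integral of the decreasing quantile function, so it is continuous and determines the law of $X$. A nontrivial spread increases the variance of some coordinate. For that coordinate, $\Lambda_X$ increases strictly on an interval. This proves strict A5.

Now $V_{\bar p}$ is a spread of $Q$, and $Q$ is a spread of $\delta_{\bar p}$. Hence

$$0\le \mathrm{EU}(Q)\le\lambda H(\bar p)\le \mathrm{TU}(Q). \tag{10}$$

By strictness, EU vanishes exactly on Dirac measures, and AU vanishes exactly on vertex mixtures. Criteria A0–A3 follow.

*The metric.* Order the labels, and let $y(Q)$ be the first label maximizing $\bar p$. Let $q(Q)$ be the first point on the segment from $\bar p$ to $\delta_{y(Q)}$ whose entropy equals $\mathrm{TU}(Q)$. It exists by the intermediate value theorem. Note that $q(\delta_p)=p$ and $y(\delta_{q(Q)})=y(Q)$. Set

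$$\Phi(Q)=\Big((K-\mathrm{TU}(Q))\,\delta_{y(Q)},\ \ \mathrm{EU}(Q)\,\bar p,\ \ \mathrm{AU}(Q)\,q(Q),\ \ \min\{\mathrm{AU}(Q),\mathrm{EU}(Q)\}\,Q\Big).$$

Each component is a finite measure. Let $d(Q,Q')$ be the largest of the four norms of the components of $\Phi(Q)-\Phi(Q')$, using the total variation norm in which probability measures have norm one.

The map $\Phi$ is injective. Its second and third components determine EU and AU. If both are positive, the fourth component determines $Q$. If exactly one is positive, $Q$ is a vertex mixture or a Dirac measure, determined by the second or third component. If both vanish, then $Q=\delta_{\delta_y}$, determined by the first. Thus $d$ is a metric.

Each of TU, AU and EU is 1-Lipschitz for $d$ and vanishes on its reference set in (1). Each is therefore at most the distance to that set. Equality is attained at the following points, where all measures in the table are evaluated at $Q$ and $\mu=\min\{\mathrm{AU},\mathrm{EU}\}$.

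| $Q'$ | Norms of the four components of $\Phi(Q)-\Phi(Q')$ | $d(Q,Q')$ |
|---|---|---|
| $\delta_{\delta_{y(Q)}}$ | $\mathrm{TU},\ \mathrm{EU},\ \mathrm{AU},\ \mu$ | $\mathrm{TU}$ |
| $V_{\bar p}$ | $\mathrm{TU}-\lambda H(\bar p),\ \lambda H(\bar p)-\mathrm{EU},\ \mathrm{AU},\ \mu$ | $\mathrm{AU}$ |
| $\delta_{q(Q)}$ | $0,\ \mathrm{EU},\ \mathrm{EU},\ \mu$ | $\mathrm{EU}$ |

The middle row uses (10). ∎

### Proof of Theorem 4.2

The proofs of Theorem 3.1, Lemma 4.2, Proposition 4.1 and Theorem 4.1 were given for every $\alpha>0$, with constant $1/m=1/(1+2\alpha)$. ∎
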